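# Entropy, Length Variance, and the Cost of Option Models

Claude

*Autonomous unpublished manuscript*

## 1 Introduction

**Motivation:** Before an agent can plan with an option, it needs the option's model. Three things might make that model cheap to compute: a nearly deterministic environment, a nearly deterministic policy, or a predictable number of steps. One might also hope to save work by discounting with the expected length $\kappa$ instead of the actual length.

**Problem statement:** Winder and Abel [1] define the problem MT-Model of computing an option's multi-time model. They ask for a lower bound in terms of $|\mathcal S|$, $|\mathcal A|$, the transition entropy and the policy entropy. They also hope that their $\kappa$ model, which assumes a length variance of at most $\tau$, is faster to compute.

We give such a lower bound for Markov options, together with a nearly matching algorithm. Cost is the expected number of table entries that a randomized algorithm reads to get each row of the model to entrywise accuracy $\varepsilon$ with probability $2/3$. Put

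$$\sigma=\min\Big\{\frac1{1-\gamma},\sqrt\tau\Big\},\qquad N=\frac{\sigma}{\varepsilon^2},\qquad L=3\log_2\frac\sigma\varepsilon,$$

$$\Phi(u,v)=1+\min\Big\{Nu,\ |\mathcal A|+\sqrt{|\mathcal A|Nuv}\Big\}+\min\Big\{Nv,\ \varepsilon^{-2}+\sqrt{Nv}\Big\}.\tag{1}$$

Let $H_\pi$ and $H_T$ bound the one-step entropies of the policy and the transitions. We show that the worst-case cost is

$$|\mathcal S|\cdot\Phi\big(\min\{1,H_\pi\},\min\{1,H_T\}\big)$$

up to a factor $O(L)$. The lower bound needs $|\mathcal S|\ge8\max\{\sqrt N,\varepsilon^{-2}\}$ and

$$\varepsilon\le\tfrac1{500},\qquad\sigma\ge36,\qquad\text{each of }H_\pi,H_T\text{ is either }0\text{ or at least }36L/\sigma.\tag{$\star$}$$

The same lower bound holds for the $\kappa$ model.

We also prove a bound that does not depend on tables. Assume $(\star)$, $|\mathcal S|\ge3$, $|\mathcal A|\ge(\sigma/\varepsilon)^4$ and $H_\pi\le\log_2|\mathcal A|$. Then computing either model requires reading $\Omega(|\mathcal S|\sigma H_\pi/\varepsilon^2)$ bits, however the option and the MDP are separately preprocessed.

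**Earlier Work** We know of no earlier bound for this problem that depends on entropy or on $\tau$. The closest results are these:

- Expected-length models. Abel et al. [2] bound the error of the $\kappa$ model relative to the multi-time model [3]. Our question is its cost.
- Sampling bounds. From samples alone, estimating all values to accuracy $\varepsilon/(1-\gamma)$ takes order $1/((1-\gamma)\varepsilon^2)$ draws per state–action pair, up to logarithms [4]. We show that when probabilities can be read, evaluating a deterministic policy has only square-root dependence on the horizon.
- Table bounds. Chen and Wang [5] prove lower bounds for finding near-optimal policies, and show that they depend on the input format.
- Random forests. Wilson's algorithm [6] samples an exit for every start state at once, a fact used for example in [7]. Our upper bound rests on his cycle-popping lemma. What we add is the count of *distinct* entries and its link to $\tau$.
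- Communication bounds. Section 4.4 follows the method of Hadar et al. [8], with an inequality for sparse, lopsided inputs that we prove here. Related bounds appear in [9, 10]. General lifting [11] uses gadgets whose size is polynomial in the number of hidden entries, which would force $|\mathcal A|$ to grow with $|\mathcal S|$.

## 2 Notes on Scope

What the bounds say in the range above:

1. The expected length does not enter the cost. The standard deviation of the length does.
2. With many actions, policy entropy enters linearly. With a deterministic policy, transition entropy enters through a square root.
3. Low variance makes both models cheaper. Switching to $\kappa$ saves at most a logarithmic factor in the worst case.

What they leave open:

- The lower bounds also bound running time, but the upper bound counts only reads.
- We do not determine the cost for entropies strictly between $0$ and $36L/\sigma$.
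- The hard instances have many unlikely outcomes. We do not treat a separate bound on the branching factor.

## 3 The Two Option Models

Fix a finite MDP with transitions $\mathcal T$, rewards $\mathcal R(s,a)\in[0,1]$ and discount $\gamma\in(0,1)$. A Markov option $o$ has a policy $\pi$ and a termination function $\beta$, and may start in any state. It takes at least one action, and on each arrival at a state $s'$ it stops with probability $\beta(s')$. Let $k$ be its length. The multi-time model is

$$\mathcal T_\gamma(s,o,s')=\mathbb E\big[\gamma^k\mathbf 1\{s_k=s'\}\mid s\big],\qquad\mathcal R_\gamma(s,o)=\mathbb E\Big[\sum_{t=1}^k\gamma^{t-1}r_t\ \Big|\ s\Big].$$

When $\kappa_s=\mathbb E[k\mid s]$ is finite, the $\kappa$ model is

$$\mathcal T_\kappa(s,o,s')=\gamma^{\kappa_s}\Pr(s_k=s'\mid s).$$

### 3.1 Computing the Models

**Assumption:** Every $\pi(\cdot\mid s)$ has entropy at most $H_\pi$ bits, and every $\mathcal T(\cdot\mid s,a)$ has entropy at most $H_T$ bits. From every start state, $k$ is finite with variance at most $\tau$, where $\tau\ge1$. We allow $\tau=\infty$, meaning no condition on $k$.

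**Definition 1** (MT-Model at accuracy $\varepsilon$):

*Input: An MDP and an option satisfying the assumption.*

*Output: Estimates such that, for each $s$, with probability at least $2/3$, all entries of $\mathcal T_\gamma(s,o,\cdot)$ have error at most $\varepsilon$ and $\mathcal R_\gamma(s,o)$ has error at most $\varepsilon/(1-\gamma)$.*

The problem **$\kappa$-Model** asks for $\mathcal T_\kappa$ with the same entrywise guarantee. Our lower bounds use only the transition estimates.

**Definition 2** (Probe): *Each $\pi(\cdot\mid s)$ and $\mathcal T(\cdot\mid s,a)$ is a list of its nonzero entries. The entries partition $[0,1)$ into intervals whose lengths are their probabilities. A probe requests one entry by its position, by the name of its outcome, or by a point of its interval. It returns the outcome, its interval, and the associated $\mathcal R(s,a)$ or $\beta(s')$, or it reports that no such entry exists.*

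A probe at a uniform point draws a sample. So probes cover both table lookups and calls to a simulator.

## 4 Main Idea: Shared Rollouts and Hidden Exits

If rollouts from different start states share their randomness, a state needs many samples only when the option keeps returning to it. Each return can use a new action. It is harder for each return to use a new successor, because that successor must lead back, and one state cannot lead back often to many others. This is why the two entropies enter (1) differently.

### 4.1 Theory Results

There are three groups of results:

1. **Upper bound on probes:** Lemmas 4.1 and 4.2, then Theorem 4.3.
2. **Lower bound on probes:** Lemmas 4.4 and 4.5, then Theorem 4.6.
3. **Lower bound for arbitrary encodings:** Lemmas 4.7 and 4.8, then Theorem 4.9.

Throughout, $n=|\mathcal S|$, and all implied constants are absolute.

### 4.2 Result: An Upper Bound on Probes

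**The algorithm.** Give each state $s$ an infinite stack of independent *cards*. A card holds:

- an action $a\sim\pi(\cdot\mid s)$ and a successor $s'\sim\mathcal T(\cdot\mid s,a)$;
- a termination coin that fires with probability $\beta(s')$;
- for MT-Model only, a discount coin that fires with probability $1-\gamma$.

The card points to a sink if a coin fires, and to $s'$ otherwise. The *run from $x$* starts at $x$ and, on its $i$th visit to any state, follows the $i$th card of that state's stack. It ends at the sink.

Perform the run from every $x$ using the same stacks, each run starting again from the tops. Repeat with $J=\lceil12/\varepsilon^2\rceil$ independent sets of stacks. Each start state thus receives $J$ independent rollouts.

Generate each card from uniform points in $[0,1)$ when it is first needed. Probe only if a point falls outside the intervals already read. The number of probes is then the number of distinct entries on the cards used.

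We use Wilson's cycle-popping lemma [6]. To *pop* a directed cycle formed by top cards, including a self-loop, is to remove those cards. The lemma concerns independent cards drawn from a finite chain that reaches the sink from every state. It says that, almost surely, every sequence of pops is finite and all maximal sequences remove the same cards.

**Lemma 4.1.** *Almost surely, for all $x$ and $s$, the run from $x$ uses no more cards of the stack at $s$ than the run from $s$ does.*

*Proof.* Let $d_s-1$ be the number of cards that a maximal sequence removes at $s$. Follow the run from $x$ and pop each loop when it closes. This is a legal sequence of pops. The cards used but not popped form a path from $x$ to the sink, so no later pop can remove them. Hence the run uses at most $d_s$ cards at $s$, and exactly $d_s$ if $s$ lies on that path. When $x=s$, it does. □

Define

$$P(s,y)=\sum_a\pi(a\mid s)\mathcal T(y\mid s,a),\qquad Q(s,y)=P(s,y)(1-\beta(y)),\qquad G=(I-\lambda Q)^{-1},$$

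where $\lambda=1-1/\sigma$. Write $g_s=G(s,s)$. Call $y$ *returning for $s$* if $G(y,s)\ge g_s/2$. Let $K_s$ be the number of such $y$, and let $p_s$ be the probability under $P(s,\cdot)$ of a non-returning successor.

**Lemma 4.2.** *For $\kappa$-Model, assume $\sqrt\tau\le1/(1-\gamma)$. For either problem, the run from $s$ uses at most $2g_s$ cards at $s$ in expectation. Moreover,*

$$g_s\le\sigma,\qquad g_sp_s\le2,\qquad\sum_sK_sg_s\le2n\sigma.\tag{2}$$

*Proof.* If there is a discount coin and $\sigma=1/(1-\gamma)$, the expected number of cards is exactly $g_s$.

In all other cases $\sigma=\sqrt\tau$. We may omit the discount coin, since this only lengthens the run. Let $f<1$ be the probability that the run from $s$ acts at $s$ again, so that the expected number of cards is $1/(1-f)$. The case $f=0$ is immediate. Otherwise let $\rho$ be the length of a loop at $s$, conditioned on returning.

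The run consists of a geometric number of independent loops and an independent final piece. The number of loops has variance $f/(1-f)^2$. By the law of total variance,

$$\sigma^2\ge\frac{f(\mathbb E\rho)^2}{(1-f)^2}\ge\Big(\frac{f\,\mathbb E\rho}{1-f}\Big)^2.$$

Therefore

$$\frac1{g_s}=1-f\,\mathbb E\lambda^\rho\le1-f+\frac{f\,\mathbb E\rho}{\sigma}\le2(1-f),$$

which proves the first claim.

Every row of $G$ sums to at most $\sigma$. This gives $g_s\le\sigma$ and $\sum_sK_sg_s\le2\sum_{s,y}G(y,s)\le2n\sigma$.

Finally, $G(y,s)\le g_s$ for all $y$, by conditioning on the first visit to $s$. Hence

$$g_s=1+\lambda\sum_yQ(s,y)G(y,s)\le1+(1-p_s)g_s+p_sg_s/2,$$

and so $g_sp_s\le2$. □

**Theorem 4.3.** *Let $u=\min\{1,H_\pi\}$, $v=\min\{1,H_T\}$ and $0<\varepsilon\le1$. MT-Model can be solved with $O(|\mathcal S|\,\Phi(u,v))$ expected probes. So can $\kappa$-Model if $\sqrt\tau\le1/(1-\gamma)$.*

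*Proof.* **Accuracy.** For MT-Model, a run records the exit $s'$ if its last card has successor $s'$ and the discount coin on that card does not fire. This has probability $\mathcal T_\gamma(s,o,s')$. The vector of empirical frequencies has mean squared Euclidean error at most $1/J$. A run's total reward has mean $\mathcal R_\gamma(s,o)$ and second moment at most $2/(1-\gamma)^2$. By Chebyshev's inequality, the failure probability is at most $3/(J\varepsilon^2)\le1/4$.

For $\kappa$-Model, multiply the empirical exit frequencies by $\gamma^{\widehat\kappa}$, where $\widehat\kappa$ is the empirical mean length. The map $x\mapsto\gamma^x$ is $(1-\gamma)$-Lipschitz on $[1,\infty)$, so $\gamma^{\widehat\kappa}$ has mean squared error at most $(1-\gamma)^2\tau/J\le1/J$. The largest error in the row therefore has second moment at most $4/J$. The failure probability is at most $1/3$.

**Probes.** In each distribution, call one most likely outcome the *default* and the others *rare*. Entropy is at least $\log_2(1/p_{\max})\ge1-p_{\max}$. So rare actions have total mass at most $u$, and the rare successors of any action have total mass at most $v$.

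Put $N_s=2Jg_s=O(N)$. By Lemmas 4.1 and 4.2, the expected number of used cards at $s$ that show $(a,y)$ is at most $N_s\pi(a\mid s)\mathcal T(y\mid s,a)$. The number of distinct entries read in a class is bounded both by the size of the class and by its number of appearances. With (2), this gives the following bounds at $s$.

| Entries | Expected number read |
|---|---|
| Default action and its default successor | at most $2$ |
| Non-returning rare successors, over all actions | at most $\min\{N_sv,\,4J\}$ |
| Returning rare successors of the default action | at most $\min\{N_sv,\,K_s\}$ |
| Rare actions and their remaining successors | at most $\min\{2N_su,\ 2\lvert\mathcal A\rvert+\min\{\lvert\mathcal A\rvert K_s,\,N_suv\}\}$ |

Now $\min\{N_sv,K_s\}\le\sqrt{K_sN_sv}$ and $\min\{|\mathcal A|K_s,N_suv\}\le\sqrt{|\mathcal A|K_sN_suv}$. By Cauchy–Schwarz and (2),

$$\sum_s\sqrt{K_sN_s}\le\sqrt{n\cdot2J\cdot2n\sigma}=O(n\sqrt N).$$

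Summing over $s$, the last row of the table gives $O(n)$ times the first minimum in (1). The middle two rows give $O(n)$ times the second. □

### 4.3 Results: A Matching Lower Bound on Probes

From here on, assume $(\star)$ and redefine

$$u=\min\{1,H_\pi/L\},\qquad v=\min\{1,H_T/L\}.\tag{3}$$

Each of $u,v$ is either $0$ or at least $36/\sigma$.

All our instances have zero rewards and two exits $e^+,e^-$. We set $\beta=1$ on the exits and $\beta=2/\sigma$ elsewhere. Unspecified transitions are self-loops, and unspecified policy choices are deterministic. From every state the length is dominated by a geometric variable with parameter $2/\sigma$. Its variance is therefore at most $\sigma^2/2\le\tau$.

**Lemma 4.4.** *Follow $\pi$ from a state $z$, ignoring $\beta$, and let $D$ be the time taken to reach an exit. Suppose $\mathbb ED\le\sigma/6$, and the sign of the exit is independent of $D$ with mean $\chi$. Then for $\mathcal T_\ast\in\{\mathcal T_\gamma,\mathcal T_\kappa\}$,*

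$$\mathcal T_\ast(z,o,e^+)-\mathcal T_\ast(z,o,e^-)=\omega\chi,$$

*where $\omega\in[1/2,1]$ depends on the transitions and policy only through the law of $D$.*

*Proof.* Recall that $\gamma\ge1-1/\sigma$. For $\mathcal T_\gamma$,

$$\omega=\mathbb E\big[\gamma^D(1-2/\sigma)^{D-1}\big]\ge1-3\,\mathbb ED/\sigma\ge1/2.$$

For $\mathcal T_\kappa$, the law of $D$ determines $\kappa_z$, and $1\le\kappa_z\le\sigma/6$. Thus $\omega=\gamma^{\kappa_z}\mathbb E(1-2/\sigma)^{D-1}\ge\frac56\cdot\frac23$. □

**The gadget.** Fix positive integers $\ell,r,w$ and probabilities $x_\pi,x_T$. Write $x=x_\pi x_T$ and $m=\ell rw$.

- A *hub* $z$ moves with probability $x_T$ to a uniform choice among $\ell$ *test states*. Otherwise it stays put.
- At a test state, the policy takes a uniform choice among $r$ *test actions* with probability $x_\pi$. Otherwise it takes an action that stays put.
- A test action selects a uniform position $j\in\{1,\dots,w\}$ with probability $x_T$. Otherwise it stays put.
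- Each of the $m$ triples (test state, test action, position) has a hidden *label* $y\in\{0,+1,-1\}$. Selecting position $j$ with label $y$ leads to a *relay state* $c_j^y$.
- The relay $c_j^0$ moves to $z$, and $c_j^{\pm1}$ moves to $e^\pm$.

Different gadgets share the exits and the signed relays. The order and the intervals of every list are fixed and public. So each probe, including a lookup by name, depends on at most one label.

Put

$$t_0=\lfloor(24\varepsilon)^{-2}\rfloor,\qquad m_x=t_0\lfloor\sigma x/36\rfloor.$$

If $\sigma x\ge36$, then $m_x=\Theta(Nx)$ and $m_x\le N$.

**Lemma 4.5.** *Suppose $m\le m_x$. There is a distribution on labels, drawn independently for each gadget, under which any algorithm for MT-Model or $\kappa$-Model makes at least $m/96$ expected probes to each gadget's labels. If $m\le t_0$, no label is $0$.*

*Proof.* Let $b=\lceil m/t_0\rceil$ and $t=\lfloor m/b\rfloor$. Then $b\le\sigma x/36$, $1\le t\le t_0$ and $tb\ge m/2$. Fix $t$ disjoint blocks of $b$ labels. In each block, give one uniformly chosen label an independent uniform sign. All other labels are $0$. If $m\le t_0$, then $b=1$ and every label is signed.

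A round from the hub, through a relay, to the hub or an exit has mean duration $1/x_T+1/x+1\le3/x$. It selects a uniform label, independently of its duration. The mean number of rounds is $m/t\le2b$, so $\mathbb ED\le6b/x\le\sigma/6$.

The law of $D$ is the same for all these labelings. Lemma 4.4 applies with $\chi=\Sigma/t$, where $\Sigma$ is the sum of the signs, and with a known $\omega$. A correct row for $z$ therefore determines $\Sigma$ to within $\Delta=4\varepsilon t$.

Let $q$ be the number of probes to this gadget's labels, and let each probe reveal its whole label. If fewer than $b/2$ labels of a block have been probed, the next probe there finds a new sign with conditional probability at most $2/b$. At most $2q/b$ blocks ever receive $b/2$ or more probes. So the expected number of signs found is at most $4\,\mathbb Eq/b$. By Markov's inequality, more than $t/2$ are found with probability at most $8\,\mathbb Eq/(tb)$.

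Otherwise at least $t/2$ signs are unseen. Given everything observed, they are independent and uniform. The possible values of their sum are spaced $2$ apart, and each has probability at most $\min\{1/2,\sqrt{2/t}\}$.

*Case 1: $\Delta<1$.* At most one value is within $\Delta$ of the estimate, so the estimate succeeds with probability at most $1/2$.

*Case 2: $\Delta\ge1$.* At most $2\Delta$ values are within $\Delta$. The success probability is at most $2\Delta\sqrt{2/t}=8\sqrt2\,\varepsilon\sqrt t<1/2$.

Hence $2/3\le1/2+8\,\mathbb Eq/(tb)$, and $\mathbb Eq\ge tb/48\ge m/96$. □

**Theorem 4.6.** *Assume $(\star)$ and $|\mathcal S|\ge8\max\{\sqrt N,\varepsilon^{-2}\}$. With $u,v$ as in (3), every randomized algorithm for MT-Model or $\kappa$-Model makes $\Omega(|\mathcal S|\,\Phi(u,v))$ expected probes on some instance.*

*This is within a factor $O(L)$ of the bound in Theorem 4.3. It is within a constant factor if each entropy bound is $0$ or at least $L$.*

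*Proof.* We use five choices of gadget. Each has $m\le m_x$.

| Row | Used when | $x_\pi$ | $x_T$ | $r$ | $w$ | $\ell$ |
|---|---|---|---|---|---|---|
| 1 | always | $1$ | $1$ | $1$ | $1$ | $1$ |
| 2 | $u>0$, $\lvert\mathcal A\rvert\ge2$ | $u$ | $1$ | $\min\{\lvert\mathcal A\rvert-1,m_u\}$ | $1$ | $1$ |
| 3 | $v>0$ | $1$ | $v$ | $1$ | $t_0$ | $1$ |
| 4 | $v>0$ | $1$ | $v$ | $1$ | $\lfloor\sqrt{m_v}\rfloor$ | $w$ |
| 5 | $1\le\lvert\mathcal A\rvert-1\le m_{uv}$ | $u$ | $v$ | $\lvert\mathcal A\rvert-1$ | $\lfloor\sqrt{m_{uv}/r}\rfloor$ | $w$ |

**Entropy.** Every policy distribution is either deterministic or spreads mass $u$ over at most $N$ outcomes and puts the rest on one more. In the latter case its entropy is at most

$$u\log_2(eN/u)\le u\log_2(e\sigma^2/\varepsilon^2)\le uL\le H_\pi.$$

The same argument with $v$ covers the transitions.

**Size.** There are $2w+2\le n/2$ shared states. Row 3 has no zero labels, so we omit its zero relays. In every row a gadget then has at most $3\ell$ private states. Since $n\ge8\ell$, at least $n/(12\ell)$ gadgets fit. By Lemma 4.5 and linearity of expectation, each row gives a lower bound of $\Omega(nrw)$.

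**Combining the rows.** Per state, row 1 gives $\Omega(1)$. If $v>0$, rows 3 and 4 give $\Omega(\varepsilon^{-2}+\sqrt{Nv})$, which covers the second minimum in (1). Rows 1 and 2 give $\Omega(\min\{|\mathcal A|,Nu\})$. This covers the first minimum if $|\mathcal A|\ge Nu$ or $v=0$.

In the remaining case we already have $\Omega(|\mathcal A|+\varepsilon^{-2}+\sqrt{Nv})$, and must account for $\sqrt{|\mathcal A|Nuv}$.

- If $|\mathcal A|=1$, it is at most $\sqrt{Nv}$.
- If $\sigma uv<36$, it is at most $6\sqrt{|\mathcal A|}/\varepsilon\le3(|\mathcal A|+\varepsilon^{-2})$.
- If $\sigma uv\ge36$ and $|\mathcal A|-1>m_{uv}$, it is $O(|\mathcal A|)$.
- Otherwise row 5 applies, with $rw\ge\frac12\sqrt{r\,m_{uv}}=\Omega(\sqrt{|\mathcal A|Nuv})$.

The comparison with Theorem 4.3 holds because $\Phi$ is monotone and $\Phi(Lu,Lv)\le L\Phi(u,v)$. If each entropy bound is $0$ or at least $L$, the two theorems use the same $u$ and $v$. □

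### 4.4 Results: A Lower Bound for Arbitrary Encodings

Q: Could sketches, indexes or other preprocessing avoid the cost of policy entropy?

A: Not if there are enough actions and the option and the MDP are preprocessed separately. Some separation is necessary, since a joint encoding could store the answer.

In this subsection information is measured in nats. Let $(X,Y)$ have law $P_1$ on a finite set, and let $P_0$ be the product of its marginals. Call a finite random variable $U$ *rectangular* if the conditional probability of each of its values, given $(x,y)$, is a function of $x$ times a function of $y$.

We use the same conditional law for $U$ under $P_0$ and $P_1$. Write $\mathrm{KL}_Z$ for the divergence of the law of $Z$ under $P_1$ from its law under $P_0$. Mutual information is computed under $P_1$ unless marked otherwise. Put

$$\Lambda(U)=I(X;Y)-I(X;Y\mid U).$$

The next lemma is the starting point of the method of [8].

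**Lemma 4.7.** *If $U$ is rectangular, then $\mathrm{KL}_U\le\Lambda(U)\le\mathrm{KL}_{UX}+\mathrm{KL}_{UY}$.*

*Proof.* We have $I(X;Y)=\mathrm{KL}_{UXY}$. Under $P_0$, the variables $X$ and $Y$ are independent given $U$. Expanding the logarithms therefore gives

$$\Lambda(U)=\mathrm{KL}_{UX}+\mathrm{KL}_{UY}-\mathrm{KL}_U.$$

Each of the first two terms is at least $\mathrm{KL}_U\ge0$. □

We apply this to a particular pair, which we call a *slot*. Under $P_0$, $X$ is uniform on $\{1,\dots,B\}$. The vector $Y\in\{0,\pm1\}^B$ is independent of $X$ and has independent coordinates, taking each sign with probability $p/2$. Let $\bar Y$ be the mean of its coordinates. The law $P_1$ has density

$$1+\delta\phi,\qquad\phi=Y(X)-\bar Y,$$

with respect to $P_0$. The two laws have the same marginals, because $\mathbb E_0[\phi\mid X]=\mathbb E_0[\phi\mid Y]=0$.

**Lemma 4.8.** *Suppose $0<\delta\le1/4$, $B\ge\max\{p^{-3},e^8\}$ and $\eta:=1408\,\delta^2p/\ln B\le1/2$. Every rectangular $U$ for a slot satisfies*

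$$\Lambda(U)\le2\eta\,\big[I(U;X\mid Y)+I(U;Y\mid X)\big].$$

*Proof.* By Lemma 4.7 and the chi-squared bound on divergence,

$$\Lambda(U)\le\delta^2\,\mathbb E_0\Big[\mathbb E_0[\phi\mid U,Y]^2+\mathbb E_0[\phi\mid U,X]^2\Big].\tag{4}$$

Under $P_0$ and given $U$, the variables $X$ and $Y$ are independent, with laws $\mu$ and $\nu$. Let $d_X$ and $d_Y$ be the divergences of these laws from the original marginals. Then $\mathbb E_0[d_X+d_Y]=I_0$, the mutual information between $U$ and $(X,Y)$ under $P_0$.

*Step 1: split $\mu$.* Put $\theta=B^{-3/4}$. Let $\mu'$ be the restriction of $\mu$ to the points of mass above $\theta$, and let $\alpha$ be its total mass. Define the vector $\xi=\mu-\mu'-\mathbf 1/B$.

We have $d_X=\sum_x\psi(\mu(x))$, where $\psi(a)=a\ln(aB)-a+1/B\ge0$. For $a>\theta$, we have $\psi(a)\ge a(\ln B)/8\ge a$, so $B^{-2}\le\theta\psi(a)$. For $a\le\theta$, Taylor's theorem gives $\psi(a)\ge(a-1/B)^2/(2\theta)$. Also $\|\xi\|_\infty\le\theta$ and $\|\xi\|_1\le2$. Together these give

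$$\alpha\le8d_X/\ln B,\qquad\|\xi\|_2^2\le2\theta\min\{1,d_X\}.\tag{5}$$

*Step 2: change of measure.* Let $Y^2$ be the coordinatewise square. For a fixed vector $f\ne0$, let $Z$ be $\langle f,Y\rangle$ or $\langle f,Y^2-p\mathbf 1\rangle$. By Hoeffding's lemma, $Z$ is centered and sub-Gaussian with variance proxy $\|f\|_2^2$ under the original law of $Y$. In particular, $\mathbb E\exp(Z^2/(4\|f\|_2^2))\le\sqrt2$. The variational inequality $\mathbb E_\nu F\le d_Y+\ln\mathbb Ee^F$ then yields

$$|\mathbb E_\nu Z|\le\|f\|_2\sqrt{2d_Y},\qquad\mathbb E_\nu Z^2\le4\|f\|_2^2(d_Y+1).\tag{6}$$

*Step 3: heavy points rarely carry a sign.* Let $\Gamma=\mathbb E_\nu\langle\mu',Y^2\rangle$. The coordinates of $\xi$ sum to $-\alpha$, so

$$\Gamma=\mathbb E_\nu\langle\mu-\mathbf 1/B,\,Y^2\rangle-\mathbb E_\nu\langle\xi,\,Y^2-p\mathbf 1\rangle+p\alpha.$$

Averaged over $U$, the first term is $\mathbb E_0[Y(X)^2]-p=0$. By (5) and (6), the second has absolute value at most $2\sqrt{\theta d_Xd_Y}\le\sqrt\theta\,(d_X+d_Y)$. Hence

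$$\mathbb E_0\Gamma\le\big(\sqrt\theta+8p/\ln B\big)I_0.\tag{7}$$

*Step 4: bound (4).* We have $\mathbb E_0[\phi\mid U,Y]=\langle\xi,Y\rangle+\langle\mu',Y\rangle$. By Cauchy–Schwarz, (5) and (6), its mean square given $U$ is at most $16\theta(d_X+d_Y)+2\Gamma$.

Next put $\zeta=\mathbb E_\nu Y$, with coordinate mean $\bar\zeta$. Then $\mathbb E_0[\phi\mid U,X]=\zeta(X)-\bar\zeta$. Taking $f=\zeta$ in (6) gives $\|\zeta\|_2^2\le2d_Y$. Also

$$\bar\zeta^2\le\theta\|\zeta\|_2^2,\qquad\sum_x\mu(x)\zeta(x)^2\le\theta\|\zeta\|_2^2+\Gamma.$$

So the mean square of this term given $U$ is at most $8\theta d_Y+2\Gamma$.

Since $B\ge p^{-3}$, we have $\sqrt\theta\le pB^{-1/24}\le24p/\ln B$. Combining (4) and (7),

$$\Lambda(U)\le\delta^2\big(28\sqrt\theta+32p/\ln B\big)I_0\le\frac{704\,\delta^2p}{\ln B}\,I_0.$$

Mutual information is the minimum, over laws $R$, of the expected divergence of the law of $U$ given $(X,Y)$ from $R$. Since $P_0\le2P_1$, it follows that $I_0\le2I(U;X,Y)$. Thus $\Lambda(U)\le\eta\,I(U;X,Y)$. Finally, the chain rule gives

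$$I(U;X,Y)=\Lambda(U)+I(U;X\mid Y)+I(U;Y\mid X).$$

Rearranging with $\eta\le1/2$ completes the proof. □

**Theorem 4.9.** *Assume $(\star)$, $|\mathcal S|\ge3$, $|\mathcal A|\ge(\sigma/\varepsilon)^4$ and $0<H_\pi\le\log_2|\mathcal A|$. Encode the option by any function of the option alone, and the MDP by any function of the MDP alone. Every randomized algorithm for MT-Model or $\kappa$-Model reads, in the worst case,*

$$\Omega\Big(\frac{|\mathcal S|\,\sigma}{\varepsilon^2}\min\Big\{1,\frac{H_\pi}L\Big\}\log|\mathcal A|\Big)$$

*bits of the two encodings. In particular it reads $\Omega(|\mathcal S|\sigma H_\pi/\varepsilon^2)$ bits. This holds even for deterministic MDPs.*

*Proof.* With $u$ as in (3), set

$$p=\frac{12}{\sigma u},\qquad m=\Big\lceil\frac{100}{p\varepsilon^2}\Big\rceil,\qquad B=\Big\lfloor\frac{|\mathcal A|-1}m\Big\rfloor,\qquad\delta=40\varepsilon.$$

Then $1/\sigma\le p\le1/3$ and $m\le9Nu$. Also $B\ge|\mathcal A|/(2m)\ge\max\{\sigma^3,\sqrt{|\mathcal A|}\}$. With $\varepsilon\le1/500$, all conditions of Lemma 4.8 hold.

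**The instance.** Each of the $n-2$ states $z$ other than the exits has $m$ slots $(X_i,Y_i)$. Its actions include a stay action and the pairs $(i,j)$ with $i\le m$ and $j\le B$. Action $(i,j)$ leads to $z$, $e^+$ or $e^-$ according as $Y_i(j)$ is $0$, $+1$ or $-1$. The policy gives probability $u/m$ to each action $(i,X_i)$ and the rest to the stay action.

The policy's entropy is at most $u\log_2(9eN)\le uL\le H_\pi$. So every choice of slots is a valid instance. The option depends only on the $X$'s, and the MDP only on the $Y$'s.

**The test.** Let $\widehat y$ be the mean of the $m$ values $Y_i(X_i)$ at $z$, and let $\widehat p$ be the fraction that are nonzero. Under either slot law, a value is nonzero with probability $p$. Its mean is $0$ under $P_0$ and $\delta p(1-1/B)$ under $P_1$. For independent slots, Chebyshev's inequality shows that with probability at least $0.98$,

$$|\widehat y-\mathbb E\widehat y|\le p\varepsilon\qquad\text{and}\qquad p/2\le\widehat p\le2p.$$

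On this event $\mathbb ED=1/(u\widehat p)\le\sigma/6$, and Lemma 4.4 applies with $\chi=\widehat y/\widehat p$. The difference of the two exit entries is at most $2\varepsilon$ under $P_0$ and at least $9\varepsilon$ under $P_1$. Comparing its estimate with $5\varepsilon$ identifies the law at $z$ with probability at least $0.65$, whatever the other states contain.

**The protocol.** Suppose the algorithm reads at most $C$ bits. Give the option to one player and the MDP to another. They simulate the algorithm with shared coins, and the owner of each requested bit announces it.

Let $\Pi$ consist of the coins and the announced bits. It is rectangular and determines every test. We may take the coins to be finite-valued, since there are finitely many deterministic $C$-bit protocols with these inputs and test outputs.

**Summing over slots.** Order all slots state by state, and draw them independently from $P_1$. For slot $j$, put $U_j=(\Pi,X_{<j},Y_{>j})$. Given $(X_{<j},Y_{>j})$, the variables $X_{>j}$, $Y_{<j}$ and $(X_j,Y_j)$ are independent. Summing out the first two shows that $U_j$ is rectangular for slot $j$.

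By the same reasoning, if $Z$ is the set of slots of a state $z$, then $U_Z=(\Pi,X_{<Z},Y_{>Z})$ is rectangular for $(X_Z,Y_Z)$. Switching the slots in $Z$ to $P_0$ changes the law of $U_Z$ by at least $0.3$ in total variation, because of the test. Lemma 4.7 and Pinsker's inequality give $\Lambda(U_Z)\ge0.18$.

By independence and the chain rule,

$$I(X_Z;Y_Z)=\sum_{j\in Z}I(X_j;Y_j),\qquad I(X_Z;Y_Z\mid U_Z)\ge\sum_{j\in Z}I(X_j;Y_j\mid U_j).$$

So $\Lambda(U_Z)\le\sum_{j\in Z}\Lambda(U_j)$.

Now write $X$ and $Y$ for the players' entire inputs. Independence of the slots gives

$$I(U_j;X_j\mid Y_j)=I(\Pi;X_j\mid X_{<j},Y_{\ge j})\le I(\Pi;X_j\mid X_{<j},Y).$$

The right-hand sides sum to $I(\Pi;X\mid Y)\le C\ln2$. The symmetric bound holds for the terms $I(U_j;Y_j\mid X_j)$. By Lemma 4.8,

$$0.18\,(n-2)\le\sum_j\Lambda(U_j)\le4\eta\,C\ln2.$$

Hence $C=\Omega(n\ln B/(\delta^2p))=\Omega(nNu\log|\mathcal A|)$. Finally, $\log_2|\mathcal A|\ge\max\{L,H_\pi\}$, so $u\log_2|\mathcal A|\ge H_\pi$. □

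## 5 Navigation Example

Consider a navigation option under the hypotheses of Theorem 4.6. Up to a factor $O(L)$, the worst-case number of probes per state for MT-Model is:

| Setting | Probes per state |
|---|---|
| Deterministic driver, noisy roads ($H_\pi=0$, $H_T=1$) | $\varepsilon^{-2}+\sqrt\sigma/\varepsilon$ |
| Noisy driver, deterministic roads ($H_\pi=1$, $H_T=0$) | $\min\{\lvert\mathcal A\rvert,\ \sigma/\varepsilon^2\}$ |
| Both entropies equal to $1$, with $\lvert\mathcal A\rvert\le\sigma/\varepsilon^2$ | $\varepsilon^{-2}+\sqrt{\lvert\mathcal A\rvert\sigma}/\varepsilon$ |

In the first row, suppose the length variance from every state is at most a constant times the longest expected length $\kappa$. Then $O(\varepsilon^{-2}+\kappa^{1/4}/\varepsilon)$ probes per state suffice for the multi-time model itself. The saving comes from the low-variance assumption of [1], and it is available without the bias of replacing $\gamma^k$ by $\gamma^\kappa$.

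## References

[1] John Winder and David Abel. Brainstorm: Abstraction, hierarchies, and horizons. Manuscript, 2018.

Poses the lower bound question in Section 3.1 and introduces $\kappa$ and $\tau$ in Section 4.

[2] David Abel, John Winder, Marie desJardins, and Michael Littman. The expected-length model of options. In *IJCAI*, pages 1951–1958, 2019.

[3] Doina Precup and Richard S. Sutton. Multi-time models for temporally abstract planning. In *Advances in Neural Information Processing Systems*, 1998.

[4] Mohammad Gheshlaghi Azar, Rémi Munos, and Hilbert J. Kappen. Minimax PAC bounds on the sample complexity of reinforcement learning with a generative model. *Machine Learning*, 2013.

[5] Yichen Chen and Mengdi Wang. Lower bound on the computational complexity of discounted Markov decision problems. arXiv:1705.07312, 2017.

[6] David B. Wilson. Generating random spanning trees more quickly than the cover time. In *STOC*, 1996.

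Source of the cycle-popping lemma used in Lemma 4.1.

[7] Luca Avena and Alexandre Gaudillière. Two applications of random spanning forests. *Journal of Theoretical Probability*, 2018.

[8] Uri Hadar, Jingbo Liu, Yury Polyanskiy, and Ofer Shayevitz. Communication complexity of estimating correlations. In *STOC*, 2019.

Bounds the power of a test by the drop in mutual information and reduces to one coordinate, building on work of Liu, Cuff and Verdú.

[9] Mihai Pătraşcu. Unifying the landscape of cell-probe lower bounds. *SIAM Journal on Computing*, 2011.

Lower bound for lopsided set disjointness.

[10] David P. Woodruff and Qin Zhang. An optimal lower bound for distinct elements in the message passing model. In *SODA*, 2014.

Lower bound for approximating a sum of disjointness instances.

[11] Mika Göös, Toniann Pitassi, and Thomas Watson. Query-to-communication lifting for BPP. In *FOCS*, 2017.
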